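\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\eK}{\varepsilon_K}
\newcommand{\one}{\mathbf{1}}

\title{Community detection with noisy labels under unknown dependence:\\ the minimax accuracy for many symmetric communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The node-coupled stochastic block model of Weng and Feng specifies how the network and the nodal covariates are each related to the communities, but not how they depend on one another. We determine the accuracy that can be guaranteed in this model in a regime where the network alone is useless. The network is a symmetric block model with $K$ communities, bounded degree and a fixed ratio of edge probabilities, at a fraction $\theta<1$ of its recovery threshold. Each node reports a noisy label of observed reliability $r$, which takes finitely many values. The parameters are known, and we let $n\to\infty$ and then $K\to\infty$. For all but countably many $\theta$, the minimax accuracy over all dependence structures tends to $\E\max(r,1/m)$ for an explicit $m\in\{1,2,\dots,\infty\}$. For constant $r$, the threshold for accuracy one is $2\theta r=1$, whereas under conditional independence it is $\theta(1+r)=1$. Between the two thresholds the accuracy has a plateau at height $1/j$, $j\ge2$, whenever $\theta>j^2/(j^2+1)$. The impossibility proof constructs several labelings that fit both sources equally well, and an exponential-time list decoder matches it. We also give parameters for which the working-independence likelihood rule is not minimax.
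\end{abstract}

\section{Introduction.}

Network data often come with information on the nodes, such as a declared affiliation or the output of an earlier classifier. This information matters most when the edges are too few to reveal the communities by themselves. It need not be produced independently of the edges: people may repeat what their contacts say, and a classifier may have been fitted to the same network. It is natural to ask how much of its value survives when nothing is assumed about this dependence.

Weng and Feng (2016) introduced the node-coupled stochastic block model (NSBM). It consists of a block model for the network given the communities and a multinomial logistic model for the communities given the covariates. They use conditional independence of the two sources only as a working assumption, and their Remark 1 excludes it from the model. Their consistency theorems require a diverging expected degree, in which case the edges alone already suffice. Their discussion asks for the effect of nodal information at bounded degree.

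The sharp results that we know of all assume conditional independence. They cover exact recovery (Saad and Nosratinia, 2018; Asadi et al., 2026), weak recovery with high-dimensional covariates (Deshpande et al., 2018; Lu and Sen, 2023), and the optimal accuracy for two communities at bounded degree (Abbe et al., 2021; Yu and Polyanskiy, 2022). For many communities, independently revealed labels were studied by Kanade, Mossel and Schramm (2016), and a discontinuous gain from them was predicted by Zhang, Moore and Zdeborov\'a (2014). Work on robust community detection (Moitra, Perry and Wein, 2016; Ding et al., 2021; Hopkins et al., 2026) lets an adversary alter the graph. In NSBM neither source is altered. Each has exactly its stated law, and only their coupling is unknown.

Optimization over such couplings appears in information theory (Bertschinger et al., 2014) and in decision theory. The closest general result is due to de Oliveira, Ishii and Lin (2026). They show that with two states and two actions it is minimax to use the best single source and discard the others. For more states they give a variational characterization. Community detection has $K^n$ states, and we are not aware of a published evaluation of the minimax value for it.

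In this paper we evaluate it for the symmetric block model with noisy labels as covariates. The parameters are known, and the limit is $n\to\infty$ followed by $K\to\infty$. Suppose that the network has a fraction $\theta<1$ of the signal it would need on its own, and for the moment that all reports have the same reliability $r$. The network alone then gives accuracy $0$, and the reports alone give accuracy $r$. Under conditional independence the accuracy jumps to $1$ at $\theta(1+r)=1$. Above that line we prove that the minimax accuracy is
\begin{equation}\label{eq:intro}
\max\Big\{r,\frac1m\Big\},\qquad m=\Big\lfloor\frac{2\theta-1}{\theta(1+r)-1}\Big\rfloor,
\end{equation}
provided the ratio is not an integer. In part of the parameter space, therefore, no method can guarantee more than reading off the reports, although independence would make almost every label recoverable. In another part, two sources that are each insufficient determine almost every label under every coupling.

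Section 2 specifies the model, and Section 3 states the results. Section 4 describes the optimal estimator and the least favorable dependence. Section 5 lists open problems. All proofs are in the Appendix.

\section{Network Modeling without Conditional Independence.}

Let $c=(c_1,\dots,c_n)\in[K]^n$ be the community labels, where $[K]=\{1,\dots,K\}$. Let $A$ be the adjacency matrix of an undirected graph without loops, and let $X=(x_1,\dots,x_n)$ be the covariates.

\subsection{The Two Sources.}

\begin{condition}\label{con:net}
The labels are independent and uniform on $[K]$. Given $c$, edges are independent, with probability $a/n$ within communities and $b/n$ between them. The numbers
\[
\kappa=\frac ab\in(0,\infty)\setminus\{1\},\qquad \theta=\frac{a\log(a/b)-a+b}{2K\log K}>0
\]
do not depend on $n$ or $K$.
\end{condition}

The expected degree is thus of order $K\log K$ and does not grow with $n$. Both assortative and disassortative networks are allowed. To leading order in $K$, the value $\theta=1$ is the first moment detection bound of Banks et al.\ (2016).

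\begin{condition}\label{con:cov}
The pairs $(c_i,x_i)$ are i.i.d., and $x_i=(r_i,y_i)$. The reliability $r_i$ is independent of $c_i$. It takes values $\rho$ in a finite set $\mathcal R\subset[0,1)$ with probabilities $g_\rho>0$, and this law does not depend on $n$ or $K$. The report $y_i$ is a copy of $c_i$ with probability $r_i$, and is otherwise uniform on $[K]$.
\end{condition}

We write $r$ for a generic reliability. The value $0$ represents a missing report. We have $P(c_i=k\mid x_i)=r_i\one(y_i=k)+(1-r_i)/K>0$. If $x_i$ is coded by the indicator vector of its value, this is a multinomial logistic model. So we have an instance of NSBM, and it satisfies Conditions 1--3 of Weng and Feng (2016).

\subsection{Minimax Accuracy.}

Let $\mathcal P$ be the set of all joint laws of $(c,A,X)$ under which $(c,A)$ satisfies Condition \ref{con:net} and $(c,X)$ satisfies Condition \ref{con:cov}. Define
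\[
\acc(\hat c,c)=\max_{\pi}\frac1n\sum_{i=1}^n\one\big(\hat c_i=\pi(c_i)\big),\qquad
\mathcal A_{n,K}=\max_{\hat c}\min_{P\in\mathcal P}\E_P\acc(\hat c,c).
\]
Here $\pi$ ranges over permutations of $[K]$, and $\hat c$ over randomized functions of $(A,X)$ that may use the parameters. All spaces are finite, so the maximum and the minimum can be exchanged. Upper bounds on $\mathcal A_{n,K}$ therefore apply even to an estimator that is told the least favorable law. We write $\Lim u_{n,K}=u$ if $\lim_{K\to\infty}\limsup_{n\to\infty}|u_{n,K}-u|=0$.

\section{Limits of Inference under NSBM.}

For $\theta<1$ define
\begin{equation}\label{eq:m}
q=\frac1\theta-1,\qquad t_1=0,\qquad t_j=\frac{\E(jr-1)_+}{j-1}\quad(j\ge2),\qquad m=\sup\{j:t_j<q\}.
\end{equation}
The sequence $t_j$ is nondecreasing and tends to $\E r$, and $m=\infty$ if and only if $\E r\le q$. We set $1/\infty=0$.

\subsection{Accuracy under Unknown Dependence.}

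\begin{theorem}\label{thm:main}
Assume Conditions \ref{con:net} and \ref{con:cov} with $\theta<1$. Then
\[
\limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \mathcal A_{n,K}\le \E\max(r,1/m).
\]
If in addition $q\ne t_j$ for all $j$, then $\Lim\mathcal A_{n,K}=\E\max(r,1/m)$.
\end{theorem}

In effect, the two sources together guarantee each node a shortlist of $m$ labels. A node whose own report is more reliable than $1/m$ gains nothing from this.

Suppose that $r$ is constant and $q<1$. Then $m\ge j$ if and only if $r<q+(1-q)/j$, which gives \eqref{eq:intro}. The limiting accuracy is one if $2\theta r>1$, and it is at most $\max(r,1/2)$ if $2\theta r<1$. It equals $1/j$ on the interval
\[
q+\frac{1-q}{j+1}<r<\frac1j ,
\]
which is nonempty exactly when $\theta>j^2/(j^2+1)$. The number of plateaus is therefore unbounded as $\theta\uparrow1$. Table \ref{tab:one} gives an example.

\begin{table}[ht]
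\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccccccc}
\hline
$r$ & $(0,\frac1{16})$ & $(\frac1{16},\frac{19}{64})$ & $(\frac{19}{64},\frac13)$ & $(\frac13,\frac38)$ & $(\frac38,\frac12)$ & $(\frac12,\frac{17}{32})$ & $(\frac{17}{32},1)$\\
\hline
better single source & $r$ & $r$ & $r$ & $r$ & $r$ & $r$ & $r$\\
unknown dependence & $r$ & $r$ & $1/3$ & $r$ & $1/2$ & $r$ & $1$\\
independence & $r$ & $1$ & $1$ & $1$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\caption{Limiting optimal accuracy for $\theta=16/17$ and constant reliability $r$.}\label{tab:one}
\end{table}

\subsection{Comparison with Single Sources and with Independence.}

The next theorem supplies the other two rows of the table.

\begin{theorem}\label{thm:bench}
Assume Conditions \ref{con:net} and \ref{con:cov}. The optimal expected accuracy has the following limits, in the sense of $\Lim$.
\begin{itemize}
\item[(i)] From $A$ alone, it is $0$ if $\theta<1$ and $1$ if $\theta>1$. From $X$ alone, it is $\E r$.
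\item[(ii)] If $\theta<1$ and $A\perp X\mid c$, then from $(A,X)$ it is $\E r$ if $\E r<q$ and $1$ if $\E r>q$.
\end{itemize}
\end{theorem}

We claim no novelty for part (i). For the threshold $\theta=1$ and its analogues, see Banks et al.\ (2016, 2018) and Coja-Oghlan et al.\ (2018). Part (ii) shows that, apart from the boundary case, independence gives accuracy one exactly when $m$ is finite. Without independence the same inequality bounds the length of a list, but does not reduce it to one.

\subsection{Suboptimality of Working Independence.}

Weng and Feng (2016) assign labels by maximizing $P(A\mid c)P(c\mid X)$ over $c$, with estimated parameters. Let $\hat c^{\,\mathrm{wi}}$ be any such maximizer with the \emph{true} parameters plugged in.

\begin{theorem}\label{thm:wi}
Assume Conditions \ref{con:net} and \ref{con:cov} with $\kappa>1$, $\theta<1$ and constant reliability $r$. Put $\omega=\kappa\log\kappa/(\kappa\log\kappa-\kappa+1)$. If $q<r<q+1/(2\theta\omega)$, then
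\[
\limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \min_{P\in\mathcal P}\E_P\acc(\hat c^{\,\mathrm{wi}},c)\le 1-\tfrac12(1-r)\{1-2\theta\omega(r-q)\}<1 .
\]
\end{theorem}

If $1/2<\theta<1/2+1/(2\omega)$, this range contains values $r<1$ with $2\theta r>1$. For these the minimax accuracy tends to one, so the working-independence rule is not minimax. This does not conflict with the theorems of Weng and Feng, in which the degree diverges with $n$.

\section{Optimal Strategies.}

\subsection{A List Decoding Estimator.}\label{sec:est}

Let $N=n/K$. Write $|C|_N=|C|/N$ for a set $C$ of nodes, and $|F|_N=|F|/N^2$ for a set $F$ of ordered pairs of nodes. Call $C$ \emph{regular} if $\big||C|-N\big|\le n^{2/3}$ and
\begin{equation}\label{eq:reg}
\max_{u,u'\in[-1,1]^C}\Big|\sum_{i,i'\in C}(A_{ii'}-a/n)u_iu'_{i'}\Big|\le N(\log K)^{3/4}.
\end{equation}
This is the norm used by Gu\'edon and Vershynin (2016). The condition says that every large part of $C$ has the edge density of a community. For a family $C_1,\dots,C_j$ put
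\[
v=\Big|\bigcup_l C_l\Big|_N,\qquad p=\Big|\bigcup_l C_l\times C_l\Big|_N .
\]
Let $X_\rho=\{i:r_i=\rho\}$ and $X_{k\rho}=\{i\in X_\rho:y_i=k\}$. If $m=\infty$, the estimator is $\hat c_i=y_i$. Otherwise it has two small tuning constants $\delta,\eta>0$ and four steps.
\begin{itemize}
\item[(a)] Retain a regular set $C$ if every family of at most $m+1$ regular sets that includes $C$ satisfies
\begin{equation}\label{eq:screen}
v-1\ge\theta(p-1)-\eta .
\end{equation}
\item[(b)] Call a retained set $C$ a \emph{candidate} for label $k$ if $|C\cap X_\rho|_N\le g_\rho+\eta$ and $|C\cap X_{k\rho}|_N\ge \rho g_\rho-\eta$ for all $\rho\in\mathcal R$.
\item[(c)] For each $k$, choose a maximal family $\mathcal L_k$ of candidates for $k$ with pairwise overlaps $|C\cap C'|_N\le1-\delta$. Let $\mathcal K_i$ be the set of $k$ such that node $i$ lies in a member of $\mathcal L_k$.
\item[(d)] Set $\hat c_i=y_i$ if $r_i\ge1/m$ or $\mathcal K_i$ is empty. Otherwise draw $\hat c_i$ uniformly from $\mathcal K_i$.
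\end{itemize}

Short lists of planted sets with small overlaps are familiar from robust learning (Charikar, Steinhardt and Valiant, 2017). Here we need the exact list size, and step (a) provides it. The true communities pass that step. Moreover, if \eqref{eq:screen} holds for all subfamilies of $j$ separated sets, then their total overlap is at most about $(j-1)q$ (Lemma \ref{lem:sun}). This is the overlap of $j$ sets that share a common core of size $qN$ and are otherwise disjoint. The bound has the same form as the generalized Singleton bound of coding theory (Shangguan and Tamo, 2020), with $q$ in the role of the rate.

\subsection{The Least Favorable Dependence.}

The construction realizes this configuration. Fix the labels on a fraction $t<q$ of the nodes, and draw $j$ labelings from the posterior given these labels, the network and the community sizes. Each labeling, paired with $A$, has exactly the block model law. Lemma \ref{lem:nothing} shows that the labelings almost never agree outside the fixed core.

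Each report is then a slightly noisy copy of one of the $j$ labels of its node. To reach reliability $\rho$ with respect to all $j$ labelings, it suffices that slightly more than a fraction $(j\rho-1)_+/(j-1)$ of the nodes with that reliability lie in the core. The total core size is then just above $t_j$, which explains \eqref{eq:m}. Finally, one of the labelings is chosen at random to be the truth.

The reports must have exactly the law in Condition \ref{con:cov}. An error of order $\sqrt n$ in a single cell count could reveal which labeling was chosen. Lemmas \ref{lem:list} and \ref{lem:glue} remove such errors.

\section{Discussion.}

For many symmetric communities and noisy labels, we have found the accuracy that NSBM can guarantee at bounded degree, and the further accuracy that conditional independence would provide. Several questions remain.
\begin{itemize}
\item[1.] Our estimator takes exponential time. The degree is far below the Kesten--Stigum bound, which is of order $K^2$ here, and we do not know what can be guaranteed in polynomial time.
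\item[2.] The covariates in Condition \ref{con:cov} favor one label per node. Covariates that favor several labels may have a different least favorable configuration.
\item[3.] We do not determine the limit at its jump points, the exact value for fixed $K$, or the effect of estimating the parameters.
\end{itemize}

\appendix
\section{Appendix}

\noindent\textbf{\emph{Notations and Preliminaries.}} Let $D_k=\{i:c_i=k\}$. ``With high probability'' means with probability tending to one as $n\to\infty$, for each sufficiently large fixed $K$. The symbols $o(\cdot)$, $o_P(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $K$ fixed. We write $\eK$ for a deterministic quantity that tends to zero as $K\to\infty$. It may change from line to line and depend on other fixed constants, and inequalities containing it are asserted for large $n$. Entropy and mutual information are denoted by $H$ and $I$. For $\theta<1$ put
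\[
f(u)=1-u-\theta(1-u^2)=\theta(1-u)(q-u).
\]

\begin{lemma}\label{lem:count}
Fix $j\ge1$. With high probability every $D_k$ is regular, and the following holds for all $k$ and all $v,p,w,W$. The number of $j$-tuples of regular sets with the given values of $v$ and $p$, whose union $G$ satisfies $|G\cap D_k|_N=w$ and $\sum_{k'\ne k}|G\cap D_{k'}|_N^2=W$, is at most
\begin{equation}\label{eq:count}
K^{N\{v-w-W-\theta(p-w^2-W)+\eK\}} .
\end{equation}
\end{lemma}

\begin{proof}
Condition on a $c$ whose class sizes are all within $n^{2/3}$ of $N$. The maximum in \eqref{eq:reg} is attained at sign vectors. For $C=D_k$ and fixed signs, the diagonal contributes $O(1)$. The rest is a sum of independent centered variables bounded by $2$, with variance at most $8Na/K$, which is a constant times $N\log K$. By Bernstein's inequality the bound fails with probability at most $2\exp(-LN\sqrt{\log K})$, where $L>0$ does not depend on $K$. A union bound over at most $K4^{2N}$ choices proves the first claim.

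Fix a tuple of sets with sizes within $n^{2/3}$ of $N$. Let $F$ consist of the pairs in $\bigcup_lC_l\times C_l$ with $c_i\ne c_{i'}$, so that $|F|_N\ge p-w^2-W$. The Venn diagram of the tuple splits $\bigcup_lC_l\times C_l$ into at most $4^j$ rectangles, each inside some $C_l\times C_l$. For independent uniform signs $\xi_1,\dots,\xi_K$ we have $\one(c_i\ne c_{i'})=1-\E_\xi\,\xi_{c_i}\xi_{c_{i'}}$. If all the sets are regular, \eqref{eq:reg} therefore bounds the sum of $A_{ii'}-a/n$ over the part of $F$ in each rectangle by $2N(\log K)^{3/4}$ in absolute value. The number $Y$ of edges among the $M=|F|/2$ unordered pairs then satisfies $|Y-Ma/n|\le4^jN(\log K)^{3/4}$. But $Y\sim\mathrm{Bin}(M,b/n)$, so $\E\kappa^Y\le e^{M(a-b)/n}$. By Markov's inequality, the probability that all the sets are regular is at most
\[
\exp\Big\{-\frac Mn(a\log\kappa-a+b)+4^j|\log\kappa|N(\log K)^{3/4}\Big\}\le K^{-N\{\theta(p-w^2-W)-\eK\}} .
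\]

We now count the tuples with prescribed values $w_l=|G\cap D_l|_N$, $l\in[K]$. Here $w_l\le1+o(1)$ and $\sum_lw_l=v\le2j$. There are at most $\exp\{N\sum_lw_l\log(2e/w_l)\}$ choices of $G$, and at most $2^{2j^2N}$ tuples for each. Call $w_l$ small if $w_l\le1/\log K$, and let $s$ be the sum of the small values. By concavity they contribute at most $s\log K+1$ to $\sum_lw_l\log(1/w_l)$. The others contribute at most $2j\log\log K$. So there are at most $K^{N(s+\eK)}$ tuples.

The squares of the small values sum to at most $2j/\log K$, and $w_l^2\le(1+o(1))w_l$ for all $l$. Hence $w+W\le v-s+\eK$, and the expected number of tuples is bounded by \eqref{eq:count}. For fixed $K$ there are only polynomially many values of $(w_1,\dots,w_K,p)$. Markov's inequality with a factor $e^N$ and a union bound finish the proof.
\end{proof}

When $\theta<1$, the term $-(1-\theta)W$ in \eqref{eq:count} can be dropped. Taking $j=1$ gives, with high probability and for all $k$ and $u$,
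\begin{equation}\label{eq:single}
\#\{C\text{ regular}:|C\cap D_k|_N=u\}\le K^{N\{f(u)+\eK\}} .
\end{equation}
Also, the exponent in \eqref{eq:count} is nonnegative for any tuple that exists. Taking $w=|D_k|_N$ gives
\begin{equation}\label{eq:family}
v-1\ge\theta(p-1)-\eK\quad\text{for every $j$-tuple of regular sets that includes some }D_k .
\end{equation}

\begin{lemma}\label{lem:sun}
Fix $\theta,\delta\in(0,1)$ and $j\ge1$. There is a constant $L=L(\theta,\delta,j)$ such that the following holds for every $\eta>0$ and all large $n$. Let $C_1,\dots,C_j$ be regular sets with $|C_l\cap C_{l'}|_N\le1-\delta$ for $l\ne l'$, and suppose that every nonempty subfamily satisfies \eqref{eq:screen}. Then
\[
\sum_l|C_l|_N-\Big|\bigcup_lC_l\Big|_N\le(j-1)q+L\eta .
\]
\end{lemma}

\begin{proof}
For $T\subseteq[j]$ let $T_i=\{l\in T:i\in C_l\}$, and define
\[
U(T)=\frac1N\sum_i(|T_i|-1)_+,\qquad V(T)=\frac1{N^2}\sum_{i,i'}(|T_i\cap T_{i'}|-1)_+ .
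\]
Summing first over $i'$ gives the identity
\begin{equation}\label{eq:rec}
V(T)=\frac1N\sum_iU(T_i).
\end{equation}
The subfamily $T$ has $v=|T|-U(T)+o(1)$ and $p=|T|-V(T)+o(1)$. Since $1-\theta=\theta q$, inequality \eqref{eq:screen} yields
\begin{equation}\label{eq:UV}
U(T)-\theta V(T)\le\theta q(|T|-1)+2\eta .
\end{equation}

Put $\Delta(T)=U(T)-q(|T|-1)_+$. We bound $\Delta(T)$ by induction on $|T|$. It vanishes if $|T|\le1$. Let $|T|\ge2$, and suppose that $\Delta\le L'\eta$ on all proper subsets of $T$, where $L'\ge0$. Let $\tau=|\bigcap_{l\in T}C_l|_N\le1-\delta$. At most $2jN$ nodes have $T_i\ne\emptyset$, so \eqref{eq:rec} gives
\[
V(T)=qU(T)+\frac1N\sum_i\Delta(T_i)\le qU(T)+\tau\Delta(T)+2jL'\eta .
\]
Insert this in \eqref{eq:UV} and use $1-\theta q=\theta$. We obtain $\theta(1-\tau)\Delta(T)\le(2+2jL')\eta$. Thus $\Delta(T)\le(2+2jL')\eta/(\theta\delta)$, which completes the induction. The case $T=[j]$ is the claim.
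\end{proof}

For $t\in(0,1)$ let $S=\{1,\dots,\lfloor tn\rfloor\}$ and $\mathcal O=(A,c_S)$. Let $\mu_i=P(c_i=\cdot\mid\mathcal O)$. By symmetry the vectors $\mu_i$, $i\notin S$, have the same law, and we use the last node $n$ as their representative. The next proof compares an information bound with a first moment bound, as is done in work on all-or-nothing transitions (Reeves, Xu and Zadik, 2019).

\begin{lemma}\label{lem:nothing}
Let $\theta<1$ and $0<t^*<\min(q,1)$. Then $\E\|\mu_n\|_2^2\le\eK$ uniformly over $t\le t^*$.
\end{lemma}

\begin{proof}
By Jensen's inequality the expectation is nondecreasing in $t$, so take $t=t^*$. Let $c'$ be drawn from the posterior given $\mathcal O$, conditionally independently of $c$. Then $(A,c')$ has the law of $(A,c)$. Let $D'_k$ be the classes of $c'$, and put $u_k=|D_k\cap D_k'|_N$ and $\bar u=K^{-1}\sum_ku_k$.

The information $I(c;A\mid c_S)$ is at most the expected Kullback--Leibler divergence of $P(A\mid c)$ from any reference law that depends only on $c_S$. Take independent edges with the true probabilities inside $S$ and probability $b/n$ elsewhere. A pair not contained in $S$ has equal labels with probability $1/K$, so
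\[
I(c;A\mid c_S)\le\frac{n^2(1-t^2)}{2K}\cdot\frac{a\log\kappa-a+b}{n}+O(1)=n\theta(1-t^2)\log K+O(1).
\]
Therefore
\begin{equation}\label{eq:Hlow}
H(c'\mid A,c)=H(c\mid\mathcal O)\ge nf(t)\log K-O(1).
\end{equation}

Let $\mathcal E$ be the event that \eqref{eq:single} holds, all $D_k'$ are regular, and all $u_k\ge t-n^{-1/3}$. It has high probability, because $c'_S=c_S$. On $\mathcal E$ we can describe $c'$ by the numbers $u_k$ and the position of each $D_k'$ in the collection counted by \eqref{eq:single}. Describing $\one_{\mathcal E}$ and the $u_k$ costs $O(\log n)$, and the complement of $\mathcal E$ contributes $o(n)$. Hence
\[
H(c'\mid A,c)\le n\log K\Big\{\E\Big[\one_{\mathcal E}\frac1K\sum_kf(u_k)\Big]+\eK\Big\}.
\]
Since $f$ is convex and $f(1)=0$, we have $f(u)\le f(t)(1-u)/(1-t)$ on $[t,1]$. On $\mathcal E$, each $u_k$ is within $o(1)$ of this interval. Comparing with \eqref{eq:Hlow} and dividing by $f(t)>0$ gives $\E\bar u\le t+\eK$. Finally,
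\[
\E\bar u=\frac1n\sum_iP(c_i=c_i')=t+(1-t)\E\|\mu_n\|_2^2+o(1).\qedhere
\]
\end{proof}

Let $\mathbf n=(|D_1|,\dots,|D_K|)$. Given labelings $c^1,\dots,c^j$, call $(c_i^1,\dots,c_i^j)$ the \emph{column} of node $i$. Step 1 of the next proof is a form of the pinning lemma (Montanari, 2008; Coja-Oghlan et al., 2018). Step 2 follows the idea of deriving self-averaging from a weak side channel; see Barbier and Panchenko (2022).

\begin{lemma}\label{lem:list}
Fix $K$, an integer $j\ge2$, a nonempty open interval $\mathcal I\subset(0,1)$ and an infinite sequence of sample sizes. There are $t\in\mathcal I$ and a subsequence along which the law of $\mu_n$ converges to a limit $\Lambda$ and the following holds. Let $c^1,\dots,c^j$ be independent draws from the posterior given $(\mathcal O,\mathbf n)$. Then the empirical law of the columns outside $S$ converges in probability to $\nu=\int\mu^{\otimes j}d\Lambda(\mu)$. The law $\nu$ is strictly positive, and it is invariant under permutations of the coordinates and under permutations of the labels. Moreover,
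\begin{equation}\label{eq:listacc}
\max_{e\in[K]^n}\frac1j\sum_{l=1}^j\acc(e,c^l)\le t+\frac{1-t}j+j^2\int\|\mu\|_2^2\,d\Lambda+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Write $\avg_i$ for the average over $i\notin S$.

\emph{Step 1: a little extra information does not change the marginals.} By exchangeability, $h_n(s)=H(c_{s+1}\mid A,c_1,\dots,c_s)$ is nonincreasing in $s$. By Helly's theorem, along a subsequence $h_n(\lfloor tn\rfloor)\to h(t)$ for all $t\in(0,1)$, with $h$ monotone. Choose $t\in\mathcal I$ at which $h$ is continuous. Let $Z$ be any discrete variable with $H(Z)=o(n)$, and let $\mu_i^Z=P(c_i=\cdot\mid\mathcal O,Z)$. We claim that
\begin{equation}\label{eq:stable}
\avg_i\E\|\mu_i^Z-\mu_i\|_1\to0 .
\end{equation}
Take $0<\gamma<1-t$. For each set $V$ of $\ell=\lfloor\gamma n\rfloor$ nodes outside $S$,
\[
\sum_{i\in V}H(c_i\mid\mathcal O,Z)\ge H(c_V\mid\mathcal O)-H(Z)\ge\ell\,h_n(|S|+\ell)-H(Z).
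\]
Averaging over $V$ gives $\limsup_n\avg_iI(c_i;Z\mid\mathcal O)\le h(t)-h(t+\gamma)$. Let $\gamma\to0$ and apply Pinsker's inequality to obtain \eqref{eq:stable}. The convergence is uniform over variables $Z$ with a common $o(n)$ bound on their entropy.

\emph{Step 2: the empirical law of the marginals has a deterministic limit.} Let $\Lambda_n=\avg_i\delta_{\mu_i}$. Fix $\phi\in[-1/4,1/4]^K$ and put $M=\lceil n^{2/3}\rceil$. Draw nodes $i_1,\dots,i_M$ independently and uniformly outside $S$. Draw conditionally independent bits $Y_l$ with means $1/2+\phi_{c_{i_l}}$. Let
\[
\Phi=-\log P(Y_1,\dots,Y_M\mid\mathcal O,i_1,\dots,i_M),
\]
and let $\psi(z)$ be the entropy of a bit with mean $1/2+z$. With $Z_l=(i_{l'},Y_{l'})_{l'<l}$, the chain rule gives
\[
\E[\Phi\mid\mathcal O]=\sum_{l=1}^M\E\big[\avg_i\psi(\langle\phi,\mu_i^{Z_l}\rangle)\mid\mathcal O\big].
\]
We have $H(Z_l)\le M\log(2n)=o(n)$, and $\psi$ is Lipschitz on $[-1/4,1/4]$. So \eqref{eq:stable} implies
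\begin{equation}\label{eq:L1}
\E\Big|M^{-1}\E[\Phi\mid\mathcal O]-\int\psi(\langle\phi,\mu\rangle)\,d\Lambda_n\Big|\to0 .
\end{equation}

We next show that $\operatorname{Var}\Phi=O(n)$. Let $B_{kk'}$ be the edge probabilities. Then $\Phi=\log\mathcal Z_0-\log\mathcal Z_1$, where
\[
\mathcal Z_1=\sum_{e:\,e_S=c_S}\ \prod_{i<i'}(nB_{e_ie_{i'}})^{A_{ii'}}(1-B_{e_ie_{i'}})^{1-A_{ii'}}\prod_lP(Y_l\mid c_{i_l}=e_{i_l})
\]
and $\mathcal Z_0$ omits the last product. Generate the edges and the bits by comparing independent uniform variables with their conditional means. Resampling the uniform variable of a pair changes $A$ with probability $O(1/n)$, and then changes $\Phi$ by $O(1)$. Resampling $i_l$ and the uniform variable of $Y_l$ changes $\Phi$ by $O(1)$.

Let $d_i$ be the degree of node $i$ and $M_i=\#\{l:i_l=i\}$. The product of all factors involving $i$ has logarithm $O(1+d_i+M_i)$, uniformly in $e$. So resampling $c_i$ changes $\Phi$ by $O(1+d_i+d_i'+M_i)$, where $d_i'$ is the new degree. This has bounded second moment. The Efron--Stein inequality now gives $\operatorname{Var}\Phi=O(n)=o(M^2)$. Hence the integral in \eqref{eq:L1} concentrates around its mean.

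Pass to a subsequence along which $\Lambda_n$ converges in law to a random measure $\Lambda$. Then $\int\psi(\langle\phi,\mu\rangle)d\Lambda$ is almost surely constant for each $\phi$, and by continuity for all $\phi$ simultaneously. The expansion
\[
\psi(z)=\log2-\sum_{l\ge1}\frac{(2z)^{2l}}{2l(2l-1)}
\]
shows that all moments of $\Lambda$ of even total degree are deterministic. Multiplying a monomial by $\sum_k\mu(k)=1$ gives the same for odd degree. So $\Lambda$ is deterministic, and $\Lambda_n\to\Lambda$ in probability.

It follows that $\Lambda$ is the limit of $\E\Lambda_n$, which is the law of $\mu_n$. This law is invariant under permutations of the labels, so $\nu$ has the stated symmetries. Also $\min_k\mu_n(k)\ge e^{-O(1+d_n)}$ and $d_n$ is tight, so $\nu$ is strictly positive.

\emph{Step 3: the columns.} Apply \eqref{eq:stable} with $Z=\mathbf n$ and with $Z=(\mathbf n,c_n)$. By symmetry it follows that, for distinct $i,i'\notin S$,
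\[
\E\big\|P\big((c_i,c_{i'})=\cdot\mid\mathcal O,\mathbf n\big)-\mu_i\otimes\mu_{i'}\big\|_1\to0 .
\]
Given $(\mathcal O,\mathbf n)$, the frequency of a column $s$ outside $S$ therefore has mean $\nu(s)+o_P(1)$ and second moment $\nu(s)^2+o_P(1)$. So it converges in probability to $\nu(s)$.

For any labeling $e$ and permutations $\pi_1,\dots,\pi_j$,
\[
\frac1j\sum_l\one\big(e_i=\pi_l(c_i^l)\big)\le\frac1j+\sum_{l<l'}\one\big(\pi_l(c_i^l)=\pi_{l'}(c_i^{l'})\big).
\]
By the Cauchy--Schwarz inequality, each indicator on the right has $\nu$-mean at most $\int\|\mu\|_2^2d\Lambda$. Use this bound outside $S$ and the bound $1$ on $S$. There are finitely many choices of permutations, so \eqref{eq:listacc} follows.
\end{proof}

After applying Lemma \ref{lem:list}, we may relabel the nodes by a uniform random permutation. The tuple $(A,c^1,\dots,c^j)$ then has the following properties.
\begin{itemize}
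\item Its law is invariant under permutations of the nodes, and each $(c^l,A)$ satisfies Condition \ref{con:net}.
\item All the $c^l$ have the same class sizes.
\item The empirical law of the columns tends in probability to $\bar\nu=t\nu_=+(1-t)\nu$, where $\nu_=$ is uniform on the constant columns.
\end{itemize}
Let $Q$ be the law of $(c_i,x_i)$ in Condition \ref{con:cov}, and let $\mathcal X=\mathcal R\times[K]$.

\begin{lemma}\label{lem:glue}
Let $(A,c^1,\dots,c^j)$ have these three properties. Suppose that $\Gamma$ is a strictly positive law of $(s,x)\in[K]^j\times\mathcal X$ under which $s\sim\bar\nu$ and $(s_l,x)\sim Q$ for each $l$. Then $X$ can be constructed so that the law of $(c^J,A,X)$ is within total variation distance $o(1)$ of a member of $\mathcal P$. Here $J$ is uniform on $[j]$ and independent of $(A,X,c^1,\dots,c^j)$.
\end{lemma}

\begin{proof}
Draw a table $R(k,x)$ from the multinomial law with parameters $(n,Q)$, conditioned to have the common class sizes as its row sums. Unconditionally, $R$ is exactly multinomial. By rounding, choose nonnegative integers $G_0(s,x)$, depending only on the column counts, such that $\sum_xG_0(s,x)$ is the number of columns equal to $s$ and $G_0/n\to\Gamma$ in probability. Then
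\[
\Delta_l(k,x)=R(k,x)-\sum_{s:\,s_l=k}G_0(s,x)=o_P(n).
\]
Because the class sizes agree, $\sum_x\Delta_l(k,x)=0$. Also $\Delta(x)=\sum_k\Delta_l(k,x)$ does not depend on $l$.

For $k\ne1$, let $s^{lk}$ be the column with $k$ in position $l$ and $1$ elsewhere. Add $\Delta_l(k,x)$ to $G_0(s^{lk},x)$. Add $\Delta(x)-\sum_l\sum_{k\ne1}\Delta_l(k,x)$ to $G_0((1,\dots,1),x)$. The resulting integer table $G$ satisfies
\[
\sum_xG(s,x)=\sum_xG_0(s,x),\qquad\sum_{s:\,s_l=k}G(s,x)=R(k,x)\quad\text{for all }l,k,x .
\]
Since $\Gamma$ is strictly positive, $G$ is nonnegative with probability tending to one. In that case choose $X$ uniformly among the assignments whose joint table with the columns is $G$. Otherwise use $G_0$.

Each $(c^l,X)$ is exchangeable, and hence uniform given its table. That table equals $R$ with probability tending to one. So the law of $(c^J,X)$ is within $o(1)$ of $Q^{\otimes n}$, and the two laws have the same marginal for the labels. A maximal coupling given $c^J$ produces $X'$ with $(c^J,X')\sim Q^{\otimes n}$ and $P(X'\ne X)\to0$. The law of $(c^J,A,X')$ belongs to $\mathcal P$.
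\end{proof}

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:main}.}} \emph{Impossibility.} There is nothing to prove if $m=1$. Otherwise fix a finite $j$ with $2\le j\le m$, and put $\tau_\rho=(j\rho-1)_+/(j-1)$. Then
\begin{equation}\label{eq:tau}
\sum_\rho g_\rho\tau_\rho=t_j<q,\qquad\tau_\rho+\frac{1-\tau_\rho}j=\max(\rho,1/j).
\end{equation}
Choose $\gamma>0$ such that $t_j+2\gamma<q$ and $\tau_\rho+2\gamma<1$ for all $\rho$. Fix a large $K>2/\gamma$ and a sequence of sample sizes attaining $\limsup_n\mathcal A_{n,K}$. Apply Lemma \ref{lem:list} with $\mathcal I=(t_j+\gamma,t_j+2\gamma)$. By Lemma \ref{lem:nothing}, $\int\|\mu\|_2^2d\Lambda\le\eK$.

We construct $\Gamma$. Put $\sigma_\rho=\tau_\rho+t-t_j\in(0,1)$, so that $\sum_\rho g_\rho\sigma_\rho=t$. Draw $\rho$ with probability $g_\rho$, and then draw $s$ from $\sigma_\rho\nu_=+(1-\sigma_\rho)\nu$. Thus $s\sim\bar\nu$. Let $y'$ be a uniformly chosen entry of $s$. Given $\rho$, the law of $(s_l,y')$ does not depend on $l$ and is invariant under permutations of the labels. Such a law is determined by its probability of agreement. By \eqref{eq:tau},
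\[
P(y'=s_l\mid\rho)\ge\sigma_\rho+\frac{1-\sigma_\rho}j\ge\rho+\frac\gamma2>\rho+\frac{1-\rho}K\ge\frac1K .
\]
Obtain $y$ by replacing $y'$ with a uniform label, with the positive probability that lowers the agreement to $\rho+(1-\rho)/K$. The law $\Gamma$ of $(s,(\rho,y))$ is strictly positive and has the marginals required by Lemma \ref{lem:glue}.

In that lemma, any estimator based on $(A,X)$ is independent of $J$ given the labelings. Its expected accuracy against $c^J$ is therefore at most the expectation of the left side of \eqref{eq:listacc}. Using \eqref{eq:tau} again,
\[
\limsup_{n\to\infty}\mathcal A_{n,K}\le t+\frac{1-t}j+\eK\le\E\max(r,1/j)+2\gamma+\eK .
\]
Let $K\to\infty$ and then $\gamma\to0$. Take $j=m$ if $m$ is finite, and let $j\to\infty$ otherwise.

\emph{Attainability.} If $m=\infty$, the estimator $\hat c_i=y_i$ has expected accuracy at least $\E r$. Let $m$ be finite, so that $t_{m+1}>q$ by assumption. Use the estimator of Section \ref{sec:est} with $\delta<\min_\rho g_\rho$.

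By Lemma \ref{lem:count} and \eqref{eq:family}, with high probability every $D_k$ is retained in step (a). By the law of large numbers, with high probability we have, for all $k$ and $\rho$,
\[
|X_{k\rho}|_N=g_\rho+o(1),\qquad|D_k\cap X_\rho|_N=g_\rho+o(1),\qquad|D_k\cap X_{k\rho}|_N\ge\rho g_\rho-o(1).
\]
The first event depends only on $(c,A)$ and the second only on $(c,X)$. Their intersection therefore has high probability uniformly over $\mathcal P$. We work on this intersection, where $D_k$ is a candidate for $k$.

Suppose that $\mathcal L_k$ contains $m+1$ sets $C_1,\dots,C_{m+1}$. Counting their overlaps inside each $X_{k\rho}$ gives
\[
\sum_l|C_l|_N-\Big|\bigcup_lC_l\Big|_N\ge\sum_\rho\Big((m+1)(\rho g_\rho-\eta)-|X_{k\rho}|_N\Big)_+\ge mt_{m+1}-(m+2)|\mathcal R|\eta .
\]
All these sets were retained, so Lemma \ref{lem:sun} bounds the left side by $mq+L\eta$. This is a contradiction once $\eta$ is small enough in terms of $\delta$ and the fixed parameters. Hence $|\mathcal L_k|\le m$.

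By maximality, some member of $\mathcal L_k$ has overlap greater than $1-\delta$ with $D_k$. So $c_i\in\mathcal K_i$ for all but $(\delta+o(1))n$ nodes. By step (b), $\sum_{i\in X_\rho}|\mathcal K_i|\le m(g_\rho+\eta)n$. For $\rho<1/m$, the Cauchy--Schwarz inequality shows that the expected number of correct labels in $X_\rho$ is at least
\[
\sum_{i\in X_\rho:\,c_i\in\mathcal K_i}\frac1{|\mathcal K_i|}\ge\frac{(g_\rho-\delta-o(1))^2}{m(g_\rho+\eta)}\,n .
\]
For $\rho\ge1/m$ it is at least $(\rho g_\rho-o(1))n$. Sum over $\rho$, and let $n\to\infty$, $K\to\infty$, $\eta\to0$ and $\delta\to0$, in this order. \hfill$\Box$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:bench}.}} (i) An estimator that uses only $A$ performs equally well under all members of $\mathcal P$. The case $\theta<1$ is therefore Theorem \ref{thm:main} with $r\equiv0$.

Let $\theta>1$. Apply \eqref{eq:count} to a single regular set, with $k$ chosen to maximize $w$. Since $w\ge w^2-o(1)$, we get $(\theta-1)(1-w^2-W)\le\eK$. Also $w^2+W\le wv$, so $w\ge1-\eK$. Thus any partition into $K$ regular sets has accuracy at least $1-\eK$. With high probability such a partition exists, namely the true one.

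Given $X$ alone, the labels are independent, and the largest conditional probability at node $i$ is $r_i+(1-r_i)/K$. Hoeffding's inequality and a union bound over the $K!$ permutations show that the optimal accuracy is $\E r+(1-\E r)/K+o(1)$.

(ii) Let $\E r<q$. Apply Lemma \ref{lem:list} with an interval $\mathcal I=(\E r,t^*)$, where $t^*<\min(q,1)$. Under independence, the reliabilities, the set of copied reports and the uniform replacements can be generated independently of $(c,A)$. Condition on them. With probability tending to one, at most $\lfloor tn\rfloor$ reports are copied, and by exchangeability we may suppose that they lie in $S$. Then $X$ is a function of $c_S$. Since $(\mathcal O,c^l)$ has the law of $(\mathcal O,c)$, inequality \eqref{eq:listacc} and Lemma \ref{lem:nothing} bound the limiting expected accuracy by $t^*+1/j+\eK$. Let $K\to\infty$, and then $j\to\infty$ and $t^*\downarrow\E r$. The reports alone attain $\E r$.

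Now let $q<r'<\E r$, and put $X^k=\{i:y_i=k\}$. Output any partition into regular sets $C_1,\dots,C_K$ with $|C_k\cap X^k|_N\ge r'$ for all $k$. With high probability the true partition qualifies. Given $(c,A)$, the nodes outside $D_k$ fall in $X^k$ independently, each with probability at most $1/K$. So a regular set with $|C\cap D_k|_N=u$ qualifies for label $k$ with probability at most $4^NK^{-N(r'-u)_+}$.

The function $f(u)-(r'-u)_+$ is at most $f(r')<0$ on $[0,r']$, and equals $f(u)<0$ on $[r',1)$. Fix $\delta>0$. By \eqref{eq:single} and a union bound, with high probability no set with $u\le1-\delta$ qualifies. The accuracy is then at least $1-\delta$. \hfill$\Box$

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:wi}.}} Fix $0<q'<q''<q$, a large $K$ and a sequence of sample sizes attaining the inner upper limit. Apply Lemma \ref{lem:list} with $j=2$ and $\mathcal I=(q',q'')$, and relabel the nodes at random. Put $u=\bar\nu(s_1=s_2)$ and $r_K=r+(1-r)/K$. By Lemma \ref{lem:nothing}, $q'\le u<r_K$.

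Let the truth be $c=c^1$. Independently for each node, set $e_i=c_i^1$ with probability $(r_K-u)/(1-u)$, and $e_i=c_i^2$ otherwise. By the symmetry of $\bar\nu$, the empirical law of $(c_i,e_i)$ tends to the law of $(c_i,y_i)$ in Condition \ref{con:cov}. Draw $R$ as in the proof of Lemma \ref{lem:glue}. Among the vectors whose joint table with $c$ is $R$, choose $y$ uniformly from those closest to $e$. Then $y$ and $e$ differ at $o_P(n)$ nodes. The pair $(c,y)$ is exchangeable and has table $R$, so the resulting law belongs to $\mathcal P$.

The objective is $\Psi(e')=\log P(A\mid e')+\log P(e'\mid X)$. Up to a constant, its second term is
\[
\log\{1+Kr/(1-r)\}\cdot\#\{i:e_i'=y_i\}.
\]
In this term, $e$ gains at least $(1-r-\eK)n\log K$ over $c$, with high probability.

Class $k$ of $e$ consists of nodes labeled $k$ by both $c^1$ and $c^2$, by $c^1$ only, and by $c^2$ only. These parts have normalized sizes $u$, $r_K-u$ and $1-r_K$, up to $o_P(1)$. Every pair in the class, except those joining the last two parts, lies in a class of $c^1$ or of $c^2$. With high probability these classes are regular. By \eqref{eq:reg}, the number of within-class edges of $e$ falls short of that of $c$ by at most
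\[
(r_K-u)(1-r_K)\,na/K+\eK\,n\log K .
\]
The numbers of within-class pairs differ by $o_P(n^2)$, which changes the log-likelihood by $o_P(n)$. Each within-class edge contributes $\log\kappa+o(1)>0$, and $a\log\kappa=2\theta\omega K\log K$. So with high probability
\[
\Psi(e)-\Psi(c)\ge\big[(1-r)\{1-2\theta\omega(r-q')\}-\eK\big]\,n\log K .
\]

There are at most $K!\,2^nK^{\delta n}$ labelings $e'$ with $\acc(e',c)\ge1-\delta$. For each of them, $P(A\mid e')/P(A\mid c)$ has mean one given $c$. By Markov's inequality, with high probability all these ratios are at most $K^{(\delta+\eK)n}$. With high probability, each such $e'$ also agrees with $y$ on at most $(r+\delta+\eK)n$ nodes. Hence $\Psi(e')-\Psi(c)\le(2\delta+\eK)n\log K$ for all of them.

If $2\delta<(1-r)\{1-2\theta\omega(r-q')\}$ and $K$ is large, then with high probability none of these labelings maximizes $\Psi$. Letting $q'\uparrow q$ completes the proof. \hfill$\Box$

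\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Abbe, E., Cornacchia, E., Gu, Y. and Polyanskiy, Y. (2021). Stochastic block model entropy and broadcasting on trees with survey. \emph{arXiv:2101.12601}.

Asadi, A. R., Davoodi, A., Javadi, R. and Parvaresh, F. (2026). Exact recovery in the data block model. \emph{arXiv:2602.05852}.

Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. In \emph{Conference on Learning Theory}.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory}, \textbf{64}.

Barbier, J. and Panchenko, D. (2022). Strong replica symmetry in high-dimensional optimal Bayesian inference. \emph{Communications in Mathematical Physics}, \textbf{393}.

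Bertschinger, N., Rauh, J., Olbrich, E., Jost, J. and Ay, N. (2014). Quantifying unique information. \emph{Entropy}, \textbf{16}.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. In \emph{ACM Symposium on Theory of Computing}.

Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborov\'a, L. (2018). Information-theoretic thresholds from the cavity method. \emph{Advances in Mathematics}, \textbf{333}.

de Oliveira, H., Ishii, Y. and Lin, X. (2026). Robust aggregation of correlated information. \emph{arXiv:2106.00088}, version of September 2026.

Deshpande, Y., Montanari, A., Mossel, E. and Sen, S. (2018). Contextual stochastic block models. \emph{arXiv:1807.09596}.

Ding, J., d'Orsi, T., Nasser, R. and Steurer, D. (2021). Robust recovery for stochastic block models. \emph{arXiv:2111.08568}.

Gu\'edon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probability Theory and Related Fields}, \textbf{165}.

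Hopkins, S. B., Hua, Y., Mohanty, S., Rajaraman, A. and Steurer, D. (2026). Optimal robust community detection. \emph{arXiv:2611.25157}.

Kanade, V., Mossel, E. and Schramm, T. (2016). Global and local information in clustering labeled block models. \emph{IEEE Transactions on Information Theory}, \textbf{62}.

Lu, C. and Sen, S. (2023). Contextual stochastic block model: sharp thresholds and contiguity. \emph{Journal of Machine Learning Research}, \textbf{24}.

Moitra, A., Perry, W. and Wein, A. S. (2016). How robust are reconstruction thresholds for community detection? In \emph{ACM Symposium on Theory of Computing}.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, \textbf{19}.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. In \emph{Conference on Learning Theory}.

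Saad, H. and Nosratinia, A. (2018). Community detection with side information: exact recovery under the stochastic block model. \emph{IEEE Journal of Selected Topics in Signal Processing}, \textbf{12}.

Shangguan, C. and Tamo, I. (2020). Combinatorial list-decoding of Reed--Solomon codes beyond the Johnson radius. In \emph{ACM Symposium on Theory of Computing}.

Weng, H. and Feng, Y. (2016). Community detection with nodal information. \emph{arXiv:1610.09735}.

Yu, Q. and Polyanskiy, Y. (2022). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. \emph{arXiv:2211.15242}.

Zhang, P., Moore, C. and Zdeborov\'a, L. (2014). Phase transitions in semisupervised clustering of sparse networks. \emph{Physical Review E}, \textbf{90}.

\endgroup
\end{document}
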